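# Sharp Limits to Conditional Bootstrap Inference in Mack's Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mack's chain ladder model specifies two moments of the claims development, and a bootstrap is commonly added to assess reserve risk. Such a bootstrap is called pertinent if it reproduces the distribution of the estimation error given the latest diagonal of the loss triangle. Steinmetz and Jentsch showed that the Mack bootstrap is not pertinent and proposed a backward bootstrap as a remedy. We determine when pertinence is possible at all.

For the chain ladder predictor, no bootstrap is pertinent locally uniformly in the model, and the hypothesis used to justify the backward bootstrap cannot hold. For arbitrary root-$n$ predictors and arbitrary bootstraps, we find the exact local minimax error and construct a distribution-free scheme that approaches it. If claims keep developing in small regular steps, the minimax squared error obeys a dichotomy. When the third conditional moments are proportional to the cumulative claims, it equals $E(V^2)/\tau^2$, where $V$ is Mack's process variance and $\tau^2$ is the variance of an ultimate claim. Otherwise it is zero. Thus the obstruction is present exactly when the chain ladder is efficient. Gamma development factors fall in the first case and log-normal factors in the second.

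## 1. Introduction

A non-life insurer must hold capital for claims that have occurred but have not been paid in full. These liabilities are usually forecast by the chain ladder method. The model of Mack (1993) supplies a standard error for the forecast, and the bootstrap of England and Verrall (2006) supplies quantiles. The prediction error has two sources: the future development is random, and its parameters are estimated. How to assess the second source conditionally on the observed claims has been debated for a long time; see Buchwalder et al. (2006), Mack et al. (2006) and Lindholm et al. (2020).

Steinmetz and Jentsch (2022) made this question accessible to asymptotic theory. They let the triangle grow by adding old accident years, and they condition on the latest diagonal, which determines the law of the future claims. In this framework, Steinmetz and Jentsch (2023), henceforth SJ, proved that the Mack bootstrap reproduces the process error if its parametric family is correct, but misses the conditional law of the estimation error. In the terminology of Pan and Politis (2016), it is valid but not pertinent. SJ therefore proposed to resample the triangle backwards from the diagonal, an idea that goes back to Thombs and Schucany (1990) for autoregressions. Their pertinence theorem for this scheme assumes two bootstrap central limit theorems. This left open whether any bootstrap can do what is asked.

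In this paper, we answer that question. Write $C_j$ for the cumulative claim of an accident year after $j$ years, $f_j$ for the development factors, and $e_j=C_{j+1}-f_jC_j$. There are three contributions.

First, no bootstrap of the chain ladder predictor is locally pertinent (Theorem 3.1). Moreover, the backward bootstrap violates one of its assumed limit theorems in every model (Proposition 3.2).

Second, we allow the predictor to change too. We compute the exact local minimax error and give a scheme that approaches it without using a parametric family (Theorem 5.1). When development never stops completely, a rigidity theorem reduces the answer to the condition

$$E(e_j^3\mid C_j)\ \text{ is a constant multiple of } C_j\ \text{ for every } j. \tag{1.1}$$

Our main result, Theorem 5.3, states that the minimax squared error is $E(V^2)/\tau^2$ if (1.1) holds and zero otherwise.

Third, we treat the two most common parametric families. For log-normal factors, one procedure is pertinent for almost all parameter values. For gamma factors, every procedure fails for almost all values of a tilting parameter. In the same sense, no consistent prediction bound for the reserve then has conditional coverage error $o_P(n^{-1/2})$ (Theorem 6.2).

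Other recent work studies large exposures (Engler and Lindskog, 2024), continuous-time versions of Mack's model (Baradel, 2024), and the identification of dispersion parameters in hierarchical reserving models (Van Oirbeek, 2026; Van Oirbeek and Verdonck, 2026). Those papers address different questions. Several of our tools are classical. The lower bounds use Le Cam's theory (van der Vaart, 1998), in the spirit of Beran (1997) and Leeb and Pötscher (2006). They rest on the fact that Doob transforms preserve backward transitions; compare Fitzsimmons (1998). Our correction uses instruments for conditional moment restrictions, as in Chamberlain (1987), but chooses them to remove a conditional bias.

Section 2 sets out the model. Section 3 treats the chain ladder predictor. Section 4 introduces the corrected scheme, and Section 5 contains the minimax theory. Section 6 covers gamma and log-normal factors, and Section 7 concludes. The proofs are in the appendices.

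## 2. The Chain Ladder Model

### 2.1. Asymptotic framework

We index accident years by their age $i=0,1,\dots$. The rows $X_i=(C_{i,j})_{j\ge0}$ are independent copies of a Markov chain $X=(C_j)_{j\ge0}$ on $(0,\infty)$ with law $P$. The observed triangle, the diagonal and the reserve are

$$\mathcal D_n=\{C_{i,j}:0\le j\le i\le n\},\qquad \mathcal Q=(C_{i,i})_{i\ge0},\qquad R_n=\sum_{i=0}^n(C_{i,n}-C_{i,i}).$$

Increasing $n$ adds old accident years, as in SJ. For functions of the rows $0,\dots,n$, conditioning on $\mathcal Q$ is the same as conditioning on its observed part.

### 2.2. Mack's model and the chain ladder predictor

**Assumption 2.1 (Mack's model).** The initial claim satisfies $C_0\ge1$ and has at least three support points. Each $C_j$ has a finite fourth moment. For all $j$ and $c>0$,

$$E(C_{j+1}\mid C_j=c)=f_jc,\qquad \operatorname{Var}(C_{j+1}\mid C_j=c)=\sigma_j^2c,$$

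where $f_j>0$, $\sigma_0>0$, $\sum_j j^2|f_j-1|<\infty$ and $\sum_j j^4\sigma_j<\infty$.

This allows a finite settlement horizon as well as the geometric decay used in the simulations of SJ. Put $\mu_j=EC_j$ and $\Pi_j=\prod_{k\ge j}f_k$. The martingale $Y_j=\Pi_jC_j$ has increments $\Pi_{j+1}e_j$. It converges almost surely and in $L^2$ to the ultimate claim $Y$. Let $\tau^2=\operatorname{Var}Y$.

For a sequence $x=(x_j)$, define

$$\Theta_n(x)=\sum_{i=0}^nC_{i,i}\Big(\prod_{j=i}^{n-1}x_j-1\Big).$$

The conditional mean of the reserve is $\theta_n=\Theta_n(f)$. The chain ladder predictor is $\widehat R_n=\Theta_n(\widehat f)$, where

$$\widehat f_j=\frac{\sum_{i=j+1}^nC_{i,j+1}}{\sum_{i=j+1}^nC_{i,j}}\quad(j\le n/2),\qquad \widehat f_j=1\quad(j>n/2).$$

The cut-off at $n/2$ lets us include models with $P(Y=0)>0$. If $Y>0$ almost surely, as under the support condition of SJ, all results also hold without it (Lemma A.1).

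Finally, put

$$\gamma_j=\Pi_{j+1}\sum_{i=0}^jC_{i,i}\prod_{k=i}^{j-1}f_k,\qquad V=\sum_{j\ge0}\gamma_j\sigma_j^2\Pi_{j+1}.$$

Then $V=\lim_n\operatorname{Var}(R_n\mid\mathcal Q)$ is Mack's process variance.

### 2.3. Regularity of the development

For the lower bounds, the model must contain smooth perturbations of $P$. The families in the next assumption need not be known.

**Assumption 2.2 (Regular transitions).** There is an $\epsilon\in[0,1)$ such that each transition with $\sigma_j>0$ belongs to a family of densities $p_j(y\mid c;f,\sigma^2)$, defined for $(f,\sigma^2)$ near $(f_j,\sigma_j^2)$, with these properties.

1. The density has mean $fc$ and variance $\sigma^2c$. It is positive and jointly continuous on $\{y>\epsilon c\}$ and vanishes elsewhere.
2. Its square root is differentiable at $(f_j,\sigma_j^2)$ as a map into $L^2(P^{C_j}\otimes dy)$.
3. For each $J$, $EC_J^4$ stays bounded when the parameters of the first $J$ transitions vary in a neighbourhood of their true values.

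The last assumption is needed only for the dichotomy. Let $r_j(z\mid c)$ be the density of $z_j=e_j/\sigma_j$ given $C_j=c$.

**Assumption 2.3 (Small regular steps).** All $\sigma_j$ are positive. For each compact interval $\mathbb I\subset(0,\infty)$ there is a constant $L$ such that, for all large $j$ and all $c\in\mathbb I$,

$$\int z^8r_j(z\mid c)\,dz\le L,\qquad |\partial_c\log r_j(z\mid c)|\le L(1+z^2)\quad\text{for }|z|\le\sigma_j^{-1/3}.$$

Proposition 6.1 verifies these assumptions for gamma and log-normal factors.

### 2.4. Asymptotic pertinence

A *procedure* consists of a predictor $\widetilde R_n$ and a distribution $\mathcal L_n^*$, both computed from $\mathcal D_n$. The prediction error is the sum of the process error $R_n-\theta_n$ and the estimation error $\theta_n-\widetilde R_n$. The distribution $\mathcal L_n^*$ is meant to approximate

$$\mathcal L_n(P)=\mathcal L_P\big(\sqrt n(\theta_n-\widetilde R_n)\mid\mathcal Q\big).$$

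The procedure is *root-$n$* if $\sqrt n(\theta_n-\widetilde R_n)=O_P(1)$.

Fix $\alpha\in(0,1/2)$. We use the trimmed Mallows distance of Munk and Czado (1998),

$$d(G,H)^2=\frac1{1-2\alpha}\int_\alpha^{1-\alpha}\big(G^{-1}(u)-H^{-1}(u)\big)^2du.$$

The procedure is *pertinent at $P$* if $\Delta_n(P)=d(\mathcal L_n(P),\mathcal L_n^*)\to0$ in probability. For root-$n$ procedures, this follows from convergence in either distance used by SJ, the Mallows distance or the Kolmogorov distance.

A procedure built for a single known $P$ is trivially pertinent there, so we also consider nearby models. A *local alternative* is a sequence of row laws $P_n$ that are equivalent to $P$ and satisfy Assumption 2.1, such that, for some fixed $J$,

- $dP_n/dP$ depends only on $C_0,\dots,C_J$;
- the fourth moments of $C_0,\dots,C_J$ under $P_n$ are bounded;
- $\sqrt n\,(\sqrt{dP_n/dP}-1)\to s/2$ in $L^2(P)$ for some function $s$, called the score.

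Under $P_n$, the target $\theta_n$ is computed from the factors of $P_n$. The *local risk* of a procedure is

$$\mathfrak R=\sup_{(P_n)}\ \sup_{M>0}\ \limsup_{n\to\infty}E_{P_n}\big[\Delta_n(P_n)^2\wedge M\big].$$

We call the procedure *locally pertinent* if $\mathfrak R=0$.

## 3. Asymptotic Theory for Chain Ladder Bootstraps

Let $L_0^2$ be the space of centred square integrable functions of the generic row $X$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\mathcal T=\bigcap_j\sigma(C_j,C_{j+1},\dots)$ and write $A\zeta=E(\zeta\mid\mathcal T)$. The tail field $\mathcal T$ is what the diagonal reveals about a very old accident year. The influence function of the chain ladder predictor is

$$\psi=\sum_{j\ge0}\gamma_j\,e_j/\mu_j.$$

It is a random element of $L_0^2$, because its coefficients depend on $\mathcal Q$. Norms and inner products are taken with these coefficients fixed. Orthogonality of the $e_j$ gives $E\|\psi\|^2<\infty$ and

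$$\langle\psi,Y-EY\rangle=V. \tag{3.1}$$

**Theorem 3.1 (No pertinent bootstrap for the chain ladder).** Suppose Assumptions 2.1 and 2.2 hold, and take $\widetilde R_n=\widehat R_n$.

(i) There are $\mathcal Q$-measurable variables $B_n$ such that

$$d\big(\mathcal L_n(P),\mathcal N(-B_n,\|\psi-A\psi\|^2)\big)\overset p\to0,\qquad B_n\overset d\to\|A\psi\|\,N,$$

where $N$ is standard normal and independent of $\mathcal Q$. Moreover, $\|A\psi\|\ge V/\tau>0$.

(ii) No choice of $\mathcal L_n^*$ is locally pertinent.

The decomposition in (i) is due to Steinmetz and Jentsch (2022), who assume bounds on backward conditional moments. We do not need those bounds. The new assertions are that the conditional bias $B_n$ never vanishes and cannot be estimated.

**Proposition 3.2 (The backward bootstrap).** Under Assumption 2.1, the algorithm in Section 5.1 of SJ violates Assumption 6.2(i) of SJ, whichever family is chosen for the backward factors. Hence their Theorem 6.3 does not apply to it.

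**Remark 3.3 (On the smaller conditional variance).** The Mack bootstrap has limiting variance $\|\psi\|^2=\|\psi-A\psi\|^2+\|A\psi\|^2$ (SJ, Theorem 4.10). The backward bootstrap aims at the first term. The second term is the variance of a bias that remains in the predictor, so omitting it understates the estimation uncertainty.

## 4. A Corrected Mack-type Bootstrap Scheme

By Theorem 3.1, the predictor has to change. We correct it using Mack's moment conditions. For $j\ge0$ and rational $r>0$, let

$$g_{j,r}(c)=1\{c\le r\}-E\big(C_j1\{C_j\le r\}\big)/\mu_j.$$

List all the functions

$$g_{j,r}(C_j)\,e_j\qquad\text{and}\qquad g_{j,r}(C_j)\,(e_j^2-\sigma_j^2C_j)$$

as $\phi_1,\phi_2,\dots$, in a fixed order in which $\phi_k$ involves only $C_0,\dots,C_k$. The centring of $g_{j,r}$ makes their sample means insensitive to the estimation of $f_j$ and $\sigma_j^2$. We subtract from $\widehat R_n$ the combination of these means whose conditional bias best matches its own.

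### 4.1. The algorithm

Fix an integer $K\ge1$. Let $n\ge2K$, $n_K=n-K+1$ and $\phi=(\phi_1,\dots,\phi_K)'$. Sums over $i$ in the algorithm run over the rows $i=K,\dots,n$.

**Step 1.** Compute $\widehat f_j$ and $\widehat R_n$. Obtain $\widehat\gamma_j$ by inserting $\widehat f$ into $\gamma_j$.

**Step 2.** Evaluate $\phi$ and $\psi^K=\sum_{j<K}\gamma_je_j/\mu_j$ on each row $i$. In doing so, replace $f_j,\gamma_j$ by $\widehat f_j,\widehat\gamma_j$, and replace expectations by averages over the $n_K$ rows, also in $\sigma_j^2=Ee_j^2/EC_j$. Call the results $\widehat\phi_i$ and $\widehat\psi_i$.

**Step 3.** Put $m=\lceil n^{1/4}\rceil$. Divide $(0,m]$ into intervals of length $1/m$ and add the interval $(m,\infty)$. Group the rows by the interval containing $C_{i,K}$. Let $\bar\phi_i$ and $\bar\psi_i$ be the averages of $\widehat\phi$ and $\widehat\psi$ over the group of row $i$.

**Step 4.** Compute

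$$\widehat\beta=\arg\min_{\beta\in\mathbb R^K}\Big\{\frac1{n_K}\sum_i(\bar\psi_i-\beta'\bar\phi_i)^2+\frac{|\beta|^2}K\Big\},\qquad \widetilde R_n=\widehat R_n-\frac1{n_K}\sum_i\widehat\beta'\widehat\phi_i.$$

**Step 5.** Put $\widehat\zeta_i=\widehat\psi_i-\widehat\beta'\widehat\phi_i$. Independently for each $i$, draw a row $i^*$ uniformly from the group of $i$. Let $\mathcal L_n^*$ be the bootstrap law of $n_K^{-1/2}\sum_i(\widehat\zeta_i-\widehat\zeta_{i^*})$.

Step 5 is a backward bootstrap without a backward model. It exchanges the histories of accident years that have reached nearly the same amount.

## 5. Asymptotic Theory for Arbitrary Bootstrap Schemes

### 5.1. The minimax bound

Let $\mathcal H$ be the space of $\mathcal T$-measurable $h\in L_0^2$ for which there are constants $a_j,b_j$ with

$$E(he_j\mid C_j)=a_jC_j,\qquad E\big(h(e_j^2-\sigma_j^2C_j)\mid C_j\big)=b_jC_j\qquad(j\ge0). \tag{5.1}$$

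Informally, reweighting a row by $1+th$ preserves Mack's conditions to first order and leaves its backward transitions unchanged. The space $\mathcal H$ is closed; see (A.2). Let $\psi_{\mathcal H}$ be the orthogonal projection of $\psi$ onto it, and let $\mathfrak R_K$ be the local risk of the scheme in Section 4.

**Theorem 5.1 (Exact local minimax risk).** Under Assumptions 2.1 and 2.2, the scheme is root-$n$ for every $K$, and

$$\inf\mathfrak R=\lim_{K\to\infty}\mathfrak R_K=E\|\psi_{\mathcal H}\|^2,$$

where the infimum is over all root-$n$ procedures. If (1.1) holds, this value is at least $E(V^2)/\tau^2$.

The infimum includes procedures designed with knowledge of $P$. The scheme approaches it without that knowledge.

### 5.2. The dichotomy

When development never stops, the first condition in (5.1) alone determines $h$ up to a constant factor.

**Theorem 5.2 (Rigidity).** Suppose Assumptions 2.1–2.3 hold. Let $h\in L_0^2$ be $\mathcal T$-measurable, with $E(he_j\mid C_j)=a_jC_j$ for all $j$ and some constants $a_j$. Then $h$ is a multiple of $Y-EY$.

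**Theorem 5.3 (When pertinence can be approached).** Under Assumptions 2.1–2.3,

$$\inf\mathfrak R=\lim_{K\to\infty}\mathfrak R_K=\begin{cases}E(V^2)/\tau^2&\text{if (1.1) holds},\\[2pt]0&\text{otherwise}.\end{cases}$$

In the second case, letting $K$ grow gives a single pertinent procedure.

**Corollary 5.4 (A pertinent procedure).** Let $(P_\omega)$ be a measurable family of models that satisfy Assumptions 2.1–2.3 and violate (1.1). For every probability measure $\nu$ on the index set, there is a sequence $K_n\to\infty$ such that, for $\nu$-almost every $\omega$, the scheme with $K=K_n$ is pertinent at $P_\omega$ and has estimation error $O_P(n^{-1/2}\log n)$.

**Remark 5.5 (On the dichotomy).**

(i) Condition (1.1) holds exactly when all chain ladder factors are asymptotically efficient, in the sense that each influence function $e_j/\mu_j$ lies in the closed span of the scores. This is proved in Appendix C.3. Taylor (2011) established related efficiency properties for exponential dispersion families.

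(ii) Removing the bias can be expensive. The variance of the corrected predictor may grow with $K$, and the sequence in Corollary 5.4 depends on the family and on $\nu$. We make no claim about performance on small triangles.

## 6. Gamma and Log-normal Development Factors

**Proposition 6.1 (The standard families).** Let $C_0$, $(f_j)$ and $(\sigma_j)$ satisfy the conditions placed on them in Assumption 2.1, with all $\sigma_j>0$. The models with gamma transitions and with log-normal transitions both satisfy Assumptions 2.1–2.3. Their third conditional moments are, respectively,

$$E(e_j^3\mid C_j)=\frac{2\sigma_j^4}{f_j}C_j\qquad\text{and}\qquad E(e_j^3\mid C_j)=\frac{3\sigma_j^4}{f_j}C_j+\frac{\sigma_j^6}{f_j^3}.$$

So (1.1) holds for the gamma model and fails for the log-normal model.

The bound in the gamma case can be substantial. Put $w_j=\Pi_{j+1}^2\sigma_j^2\mu_j$. At the mean diagonal $C_{i,i}=\mu_i$,

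$$\frac{V^2/\tau^2}{\|\psi\|^2}=\frac{\big(\sum_j(j+1)w_j\big)^2}{\big(\sum_j(j+1)^2w_j\big)\big(\Pi_0^2\operatorname{Var}C_0+\sum_jw_j\big)}.$$

This share of Mack's estimation variance is about one third for the parameters of Setup b) in SJ. It is below one percent for their Setup a).

For gamma factors, the obstruction is also exact in finite samples. Call a model *branching* if there are functions $\kappa_j$ with

$$E(e^{-uC_{j+1}}\mid C_j=c)=e^{-c\kappa_j(u)}\qquad(c>0,\ u\ge0).$$

Gamma and inverse Gaussian transitions are examples. For $\lambda\ge0$, define $dP^\lambda/dP=e^{-\lambda Y}/Ee^{-\lambda Y}$. Let $H_\lambda$ be the limiting distribution function of the process error given $\mathcal Q$ under $P^\lambda$.

**Theorem 6.2 (Branching models).** Let $P$ be a branching model satisfying Assumption 2.1.

(i) Each $P^\lambda$ is again such a model, and it has gamma transitions if $P$ does. For every $n$, the law of $\mathcal D_n$ given $\mathcal Q$ does not depend on $\lambda$.

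(ii) For any procedure, root-$n$ or not, the set of $\lambda$ such that it is pertinent at $P^\lambda$ has Lebesgue measure zero.

(iii) Let $p\in(0,1)$, let $U_n$ be a statistic, and put $\Gamma_n(\lambda)=P^\lambda(R_n\le U_n\mid\mathcal Q)$. Call $U_n$ consistent at $\lambda$ if $P^\lambda(R_n\le U_n\mid\mathcal D_n)\to p$ in $P^\lambda$-probability. In that case,

$$\sqrt n\,\big(\Gamma_n(\lambda+n^{-1/2})-\Gamma_n(\lambda)\big)\overset p\to\int_p^1H_\lambda^{-1}(u)\,du>0.$$

The set of $\lambda$ at which $U_n$ is consistent and $\Gamma_n(\lambda)=p+o_P(n^{-1/2})$ has Lebesgue measure zero.

The limit in (iii) is $1-p$ times the expected shortfall of the process error at level $p$.

## 7. Conclusion

The latest diagonal contains one observation from every accident year, so conditioning on it matters at first order. It gives the chain ladder predictor a bias that no bootstrap can recover. Mack's moment conditions can be used to remove this bias, except for the part that comes from reweighting accident years by their eventual development within the model.

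Under small regular steps, the only possible such direction is the ultimate claim itself. It belongs to the model exactly when the chain ladder is efficient, and it then costs $E(V^2)/\tau^2$. In the remaining models, we leave open how to choose $K$ from the data and whether the correction yields prediction bounds with conditional coverage error $o_P(n^{-1/2})$.

## Appendix A. Auxiliary Results

Throughout, $L$ is a finite constant that may change from line to line, and $N$ is a standard normal variable independent of $\mathcal Q$.

Put $\mathcal F_j=\sigma(C_0,\dots,C_j)$ and $A_k\zeta=E(\zeta\mid C_k)$. If $\zeta$ is $\mathcal F_k$-measurable, the Markov property gives $A_k\zeta=E(\zeta\mid C_k,C_{k+1},\dots)$. Reverse martingale convergence and approximation therefore yield

$$\|A_k\zeta-A\zeta\|\to0\qquad\text{for all }\zeta\in L_0^2. \tag{A.1}$$

For $w=e_j$ or $w=e_j^2-\sigma_j^2C_j$,

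$$E[h\,g_{j,r}(C_j)w]=E\Big[1\{C_j\le r\}\Big(E(hw\mid C_j)-\frac{E(hw)}{\mu_j}C_j\Big)\Big].$$

Hence

$$\mathcal H=\{h\in L_0^2: h=Ah,\ \langle h,\phi_k\rangle=0\text{ for all }k\}. \tag{A.2}$$

For $\zeta\in L_0^2$, put $\mathbb G_n\zeta=n^{-1/2}\sum_{i=0}^n\zeta(X_i)$ and $\mathbb B_n\zeta=E_P(\mathbb G_n\zeta\mid\mathcal Q)$. Call $\zeta=\sum_j\gamma_j\zeta_j$ *admissible* if the $\zeta_j\in L_0^2$ are nonrandom and $\sum_j(j+1)\|\zeta_j\|<\infty$. Define $\mathbb G_n\zeta$ and $\mathbb B_n\zeta$ termwise for such series. The function $\psi$ is admissible.

The $C_{i,i}$ are independent with bounded means and variances. By the strong law,

$$\sup_j\frac1{j+1}\sum_{i\le j}C_{i,i}<\infty\quad\text{a.s.} \tag{A.3}$$

Thus $\gamma_j=O(j+1)$ almost surely. For admissible $\zeta$, the tails of the series $\mathbb G_n\zeta$ and $\mathbb B_n\zeta$ are therefore negligible in probability, uniformly in $n$.

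**Lemma A.1 (Linearization).** Under Assumption 2.1, $\sqrt n(\widehat R_n-\theta_n)=\mathbb G_n\psi+o_P(1)$ and $\widehat\gamma_j\to\gamma_j$ in probability. If $Y>0$ almost surely, the cut-off at $n/2$ can be omitted.

*Proof.* Telescoping gives

$$\Theta_n(x)-\Theta_n(f)=\sum_{j<n}(x_j-f_j)\sum_{i\le j}C_{i,i}\prod_{k=i}^{j-1}f_k\prod_{k=j+1}^{n-1}x_k. \tag{A.4}$$

For fixed $j$, the law of large numbers gives $\sqrt n(\widehat f_j-f_j)=\mathbb G_ne_j/\mu_j+o_P(1)$.

We have $\inf_jC_j>0$ on $\{Y>0\}$, an event of positive probability. Apply the law of large numbers to $\inf_jC_{i,j}$ over the rows $i>n/2$. With probability tending to one, all denominators of $\widehat f_j$, $j\le n/2$, then exceed $n/L$. The numerator of $\widehat f_j-f_j$ has mean absolute value at most $L\sqrt n\sigma_j$. Also $\sqrt n\sum_{j>n/2}(j+1)|f_j-1|\to0$. Consequently,

$$\sum_{J\le j<n}(j+1)\sqrt n\,|\widehat f_j-f_j|$$

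tends to zero in probability as $n\to\infty$ and then $J\to\infty$. In particular, $\sum_j|\widehat f_j-f_j|=o_P(1)$.

So for $x=\widehat f$, the inner sums in (A.4) converge to $\gamma_j$. By (A.3), they are bounded by $(j+1)O_P(1)$ uniformly in $j$. This proves the first two claims.

Without the cut-off, bound the late denominators below by $\inf_jC_{n,j}$. If $Y>0$ almost surely, its reciprocal is $O_P(1)$. The late columns then contribute $O_P\big(n\sum_{j>n/2}(j+1)\sigma_j\big)=o_P(1)$. ∎

**Lemma A.2 (Scores).** Suppose Assumptions 2.1 and 2.2 hold.

(i) For every local alternative, $\sqrt n(\theta_n(P_n)-\theta_n)\to\langle\psi,s\rangle$ and $\langle\phi_k,s\rangle=0$ for all $k$.

(ii) There is a linear space $\mathcal S$ of scores whose closure contains $\mathcal H$.

(iii) No nonzero $\mathcal T$-measurable $h\in L_0^2$ is orthogonal to $\mathcal S$.

*Proof.* (i) Put $\varrho_n=\sqrt{dP_n/dP}$. Let $\xi\in L^2(P)$ satisfy $\sup_nE_{P_n}\xi^2<\infty$. Then $\xi(\varrho_n+1)\to2\xi$ weakly in $L^2(P)$, and so

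$$\sqrt n(E_{P_n}\xi-E\xi)=E\big[\xi(\varrho_n+1)\sqrt n(\varrho_n-1)\big]\to E(\xi s). \tag{A.5}$$

Write $f_{j,n},\sigma_{j,n}^2$ for the parameters of $P_n$. For bounded $g=g(C_j)$,

$$\begin{aligned}E_{P_n}[ge_j]&=(f_{j,n}-f_j)E_{P_n}[gC_j],\\ E_{P_n}[g(e_j^2-\sigma_j^2C_j)]&=(\sigma_{j,n}^2-\sigma_j^2)E_{P_n}[gC_j]+(f_{j,n}-f_j)^2E_{P_n}[gC_j^2].\end{aligned} \tag{A.6}$$

Taking $g=1$ gives $\sqrt n(f_{j,n}-f_j)\to\langle e_j,s\rangle/\mu_j$ and $\sigma_{j,n}^2-\sigma_j^2=O(n^{-1/2})$. Only finitely many factors change, so (A.4) gives the first claim. Taking $g=g_{j,r}$ gives the second, because $E_{P_n}[g_{j,r}(C_j)C_j]\to0$.

(ii) We first construct $\mathcal S$. Multiply the law of $C_0$ by $1+tv(C_0)$, where $v$ is bounded and centred. In finitely many columns with $\sigma_j>0$, use the transition

$$p_j(y\mid c;f_j+ta_j,\sigma_j^2+tb_j)+t\,k_j(c,y). \tag{A.7}$$

Here $a_j,b_j$ are real, and $k_j$ is a finite sum of products $g(c)\chi'''(y)$. In each product, $g$ is bounded and measurable, $\chi\in C_c^\infty$, and $\operatorname{supp}g\times\operatorname{supp}\chi$ is a compact subset of $\{c>0,\ y>\epsilon c\}$.

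The term $k_j$ changes neither the mass nor the first two moments. For small $t$, (A.7) lies between one half of and twice its first term. It thus defines a Mack model, equivalent to $P$, with bounded fourth moments.

The square root of (A.7) is differentiable in $L^2$ at $t=0$. This follows from Assumption 2.2 and the positivity of $p_j$ on the support of $k_j$. Its score is

$$a_jS_j^f+b_jS_j^\sigma+k_j/p_j,$$

where $S_j^f,S_j^\sigma$ are the scores of the parametric family.

Differentiability passes to the product of the transitions, and the scores add. Indeed, let $\varrho$ be the root likelihood ratio on $\mathcal F_j$ and $\varrho'$ that of the next step. Then $\varrho\varrho'-1=\varrho'(\varrho-1)+(\varrho'-1)$. Multiplication by $\varrho'$ is an isometry on $L^2(\mathcal F_j)$ that converges strongly to the identity. Taking $t=n^{-1/2}$ now gives local alternatives, whose scores form a linear space $\mathcal S$.

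By (A.5) and (A.6), the score $S=aS_j^f+bS_j^\sigma$ satisfies

$$E(S\mid C_j)=0,\qquad E(Se_j\mid C_j)=aC_j,\qquad E(Se_j^2\mid C_j)=bC_j.$$

Let $\mathcal N_j$ be the closed space of square integrable functions of $(C_j,C_{j+1})$ that are orthogonal to $1,e_j,e_j^2$ given $C_j$. It contains the functions $k_j/p_j$, and they are dense in it. To see this, let $\xi\in\mathcal N_j$ be orthogonal to all of them. Using countably many test functions $\chi$, we get $\partial_y^3\xi(c,\cdot)=0$ in distributions on $(\epsilon c,\infty)$, for almost every $c$. So $\xi(c,\cdot)$ is a quadratic polynomial. It is conditionally orthogonal to itself and hence vanishes.

Now take $h\in\mathcal H$. By the Markov property, $E(h\mid\mathcal F_j)=u_j(C_j)$ for some functions $u_j$. Thus

$$h=u_0(C_0)+\sum_jD_j,\qquad D_j=u_{j+1}(C_{j+1})-u_j(C_j),$$

with convergence in $L^2$. If $\sigma_j=0$, then $D_j=0$. Otherwise (5.1) gives $D_j-a_jS_j^f-b_jS_j^\sigma\in\mathcal N_j$. Every term of the series therefore lies in $\overline{\mathcal S}$.

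(iii) Let $h$ be $\mathcal T$-measurable and orthogonal to $\mathcal S$, and define $u_j$ as above. Perturbations of the initial law give $u_0(C_0)=0$. Suppose $u_j(C_j)=0$. If $\sigma_j=0$, then also $u_{j+1}(C_{j+1})=0$.

If $\sigma_j>0$, orthogonality to $k_j/p_j$ gives $\int u_{j+1}\chi'''=0$ for all test functions on $(\epsilon\operatorname{ess\,inf}C_j,\infty)$. Thus $u_{j+1}(y)=q_0+q_1y+q_2y^2$ there. It follows that

$$0=u_j(C_j)=q_0+(q_1f_j+q_2\sigma_j^2)C_j+q_2f_j^2C_j^2.$$

Since $C_j$ has at least three support points, $q_0=q_1=q_2=0$. By induction and martingale convergence, $h=0$. ∎

**Lemma A.3 (Conditional limit theorem).** Let $\zeta$ be admissible. Under a local alternative with score $s$, the following hold.

(i) The law of $\mathbb G_n\zeta-\mathbb B_n\zeta$ given $\mathcal Q$ converges weakly in probability to $\mathcal N(\langle\zeta-A\zeta,s\rangle,\|\zeta-A\zeta\|^2)$.

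(ii) $\mathbb B_n\zeta-\langle A\zeta,s\rangle$ converges in distribution to $\|A\zeta\|N$, jointly with any fixed $\mathcal Q$-measurable variable.

(iii) The total variation distance between the laws of $\mathcal D_n$ given $\mathcal Q$ under $P_n$ and under $P$ is at most $\|s-As\|+o_P(1)$.

*Proof.* The alternative acts on the rows $0,\dots,n$. Let $\Lambda_n$ be their likelihood ratio. Differentiability in quadratic mean implies

$$\log\Lambda_n=\mathbb G_ns-\|s\|^2/2+o_P(1) \tag{A.8}$$

(van der Vaart, 1998, Lemma 25.14). So $\Lambda_n$ converges in law to a positive variable with mean one. It is therefore uniformly integrable, and the two sequences of models are mutually contiguous.

First work under $P$, with nonrandom $\xi\in L_0^2$. By (A.1) and the independence of the rows,

$$\mathbb B_n\xi=\mathbb G_n(A\xi)+o_P(1). \tag{A.9}$$

Given $\mathcal Q$, the variables $\eta_i=(\xi-A_i\xi)(X_i)$ are independent and centred. By (A.1), their squares are uniformly integrable and $E\eta_i^2\to\|\xi-A\xi\|^2$. The weak law gives $n^{-1}\sum_iE(\eta_i^2\mid C_{i,i})\to\|\xi-A\xi\|^2$. The conditional Lindeberg sum has expectation tending to zero. Hence $(\mathbb G_n-\mathbb B_n)\xi$ is conditionally asymptotically $\mathcal N(0,\|\xi-A\xi\|^2)$. By linearity, this holds jointly for finitely many $\xi$.

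Put $v_n=\mathbb B_ns-\|As\|^2/2$. This sequence is $\mathcal Q$-measurable and tight, and

$$\Lambda_ne^{-v_n}=\exp\big\{(\mathbb G_n-\mathbb B_n)s-\|s-As\|^2/2+o_P(1)\big\}.$$

On $\{|v_n|\le L\}$ these variables are uniformly integrable. Let $(W,S)$ be a centred Gaussian pair with the covariance of $(\xi-A\xi,s-As)$. For bounded continuous $\Phi$, we obtain

$$E\big[\Phi((\mathbb G_n-\mathbb B_n)\xi)\Lambda_ne^{-v_n}\mid\mathcal Q\big]\overset p\to E\big[\Phi(W)e^{S-\operatorname{Var}(S)/2}\big].$$

In particular, $E(\Lambda_n\mid\mathcal Q)e^{-v_n}\to1$ in probability. Bayes' formula gives (i) for $\xi$, and the same argument applies to vectors. The distance in (iii) is at most

$$E\Big[\Big(1-\frac{\Lambda_n}{E(\Lambda_n\mid\mathcal Q)}\Big)_+\,\Big|\,\mathcal Q\Big]\overset p\to E\big(1-e^{S-\operatorname{Var}(S)/2}\big)_+\le\|s-As\|.$$

Removing finitely many rows changes $\mathbb G_n\xi$ by $o_P(1)$. Its Gaussian limit is therefore independent of any fixed $\mathcal Q$-measurable variable. Together with (A.8), (A.9) and uniform integrability, this gives (ii) for finite sums $\sum_j\gamma_j\zeta_j$. The tails of an admissible series are negligible under both models, which extends (i) and (ii) to $\zeta$. ∎

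We record a consequence. Suppose that $\sqrt n(\widetilde R_n-\theta_n)=\mathbb G_n\zeta+o_P(1)$, where $\zeta$ is admissible and $\langle\zeta,s\rangle=\langle\psi,s\rangle$. Weak convergence implies convergence in $d$, and $d$ is invariant under common shifts. So Lemmas A.2(i) and A.3(i) give

$$d\Big(\mathcal L_n(P_n),\ \mathcal N\big(\langle A\zeta,s\rangle-\mathbb B_n\zeta,\ \|\zeta-A\zeta\|^2\big)\Big)\overset p\to0. \tag{A.10}$$

We also use the trimmed mean $\operatorname{tm}(G)=(1-2\alpha)^{-1}\int_\alpha^{1-\alpha}G^{-1}$. It satisfies $|\operatorname{tm}(G)-\operatorname{tm}(H)|\le d(G,H)$. If $\sup|G-H|\le\eta<\alpha/2$, then $G^{-1}(u-\eta)\le H^{-1}(u)\le G^{-1}(u+\eta)$ on $[\alpha,1-\alpha]$. Integration gives

$$|\operatorname{tm}(G)-\operatorname{tm}(H)|\le\frac{\eta}{1-2\alpha}\big(G^{-1}(1-\alpha/2)-G^{-1}(\alpha/2)\big). \tag{A.11}$$

## Appendix B. Proofs of Section 3

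### B.1. Proof of Theorem 3.1

Take $\zeta=\psi$, $s=0$ and $B_n=\mathbb B_n\psi$. Then Lemma A.1, Lemma A.3(ii) and (A.10) give the limits in (i). Since $Y$ is $\mathcal T$-measurable, (3.1) gives $V=\langle A\psi,Y-EY\rangle\le\tau\|A\psi\|$.

For (ii), choose a countable dense subset of $\mathcal S$. Since $A\psi\ne0$, Lemma A.2(iii) shows that almost surely $A\psi$ is not orthogonal to all of its members. So there is a nonrandom $s\in\mathcal S$ such that $\langle A\psi,s\rangle\neq0$ with positive probability. For an alternative with this score, (A.10) and contiguity give

$$\operatorname{tm}(\mathcal L_n(P_n))-\operatorname{tm}(\mathcal L_n(P))\overset p\to\langle A\psi,s\rangle.$$

The left side is bounded in absolute value by $\Delta_n(P_n)+\Delta_n(P)$. For a locally pertinent procedure, contiguity would make this sum $o_P(1)$. This is a contradiction. ∎

### B.2. Proof of Proposition 3.2

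The algorithm generates a backward chain with $E^+(C_{i,j}^+\mid C_{i,j+1}^+)=C_{i,j+1}^+/\widehat f_j$. Consequently, the centring factor defined by SJ is

$$f_j^+(\mathcal Q)=\frac{\sum_{i>j}E^+(C_{i,j+1}^+\mid\mathcal Q)}{\sum_{i>j}E^+(C_{i,j}^+\mid\mathcal Q)}=\widehat f_j.$$

Their Assumption 6.2(i) requires $\sqrt n(f_0^+(\mathcal Q)-\widehat f_0)$ to have a normal limit with variance $\operatorname{Var}(E(e_0\mid Y))/\mu_0^2$. By the Cauchy–Schwarz inequality, this variance is at least

$$\frac{\operatorname{Cov}(e_0,Y)^2}{\mu_0^2\tau^2}=\frac{\sigma_0^4\Pi_1^2}{\tau^2}>0.$$

The sequence is identically zero, so it cannot have this limit. ∎

## Appendix C. Proofs of Section 5

### C.1. Proof of Theorem 5.1

*Lower bound.* We may assume $\mathcal H\ne\{0\}$. Fix a root-$n$ procedure and orthonormal $h_1,\dots,h_m\in\mathcal H$. Write $h$ for the vector of these functions, and put

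$$b=(\langle\psi,h_k\rangle)_{k\le m},\qquad Z_n=\mathbb G_nh,\qquad T_n=\operatorname{tm}(\mathcal L_n^*)-\operatorname{tm}(\mathcal L_n(P)).$$

Fix $t\in\mathbb R^m$ and a small $\eta>0$. By Lemma A.2(ii), there is a local alternative with $\|s-t'h\|\le\eta$. Since $t'h$ is $\mathcal T$-measurable, also $\|s-As\|\le\eta$.

Passing from $P$ to $P_n$ changes $\mathcal L_n$ in two ways. The target shifts it by $\langle\psi,s\rangle+o(1)$. The conditional law of the data changes by at most $\eta+o_P(1)$ in total variation, by Lemma A.3(iii). The quantiles of $\mathcal L_n(P)$ are $O_P(1)$ because the procedure is root-$n$. Thus (A.11) gives

$$\Delta_n(P_n)\ge|T_n-t'b|-\eta\,O_P(1)-o_P(1),$$

where the $O_P(1)$ term does not depend on $s$.

For $a>0$, put $W_n(t)=\exp(t'Z_n-|t|^2/2)\,1\{|Z_n|\le a\}$, which is at most $e^{a^2/2}$. By (A.8), $(W_n(t)-\Lambda_n)_+$ tends to zero in probability as $n\to\infty$ and then $\eta\to0$. Bound $\Lambda_n$ below by $\Lambda_n\wedge W_n(t)$ and use bounded convergence. This yields, for every $t$ and $M$,

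$$\mathfrak R\ge\limsup_nE\big[W_n(t)\,\big((T_n-t'b)^2\wedge M\big)\big].$$

Integrate over $t\sim\mathcal N(0,\lambda^2I_m)$. Let $w(z)$ be the integral of $\exp(t'z-|t|^2/2)$ under this law. After division by $w(z)$, the weighted law of $t$ is Gaussian with covariance $\rho I_m$, where $\rho=\lambda^2/(1+\lambda^2)$. A truncated squared loss under a normal law is minimized at its mean. The reverse Fatou lemma therefore gives

$$\mathfrak R\ge\limsup_nE\big[w(Z_n)1\{|Z_n|\le a\}\,\big(\rho|b|^2N^2\wedge M\big)\big],$$

with $N$ independent of all rows.

The vector $Z_n$ is asymptotically standard normal and asymptotically independent of $b$. The function $w$ has mean one under the standard normal law. Letting $a$, $\lambda$ and $M$ tend to infinity gives $\mathfrak R\ge E|b|^2$. Exhausting an orthonormal basis of $\mathcal H$ gives $\mathfrak R\ge E\|\psi_{\mathcal H}\|^2$.

*The scheme for fixed $K$.* Let $\|\cdot\|_n$ be the empirical $L^2$ norm on the rows $K,\dots,n$. Let $\widehat A$ denote averaging within groups, which is a contraction for this norm. We claim that, for $\mathcal F_K$-measurable $\xi\in L^2$,

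$$\|\widehat A\xi-A_K\xi\|_n\overset p\to0. \tag{C.1}$$

Write $\xi=v(C_K)+\eta$ with $E(\eta\mid C_K)=0$. By $L^2$ approximation, we may take $v$ continuous with compact support and $\eta$ bounded. Then $\|\widehat Av-v\|_n\to0$ by uniform continuity. Also $E\|\widehat A\eta\|_n^2\le L\sqrt n/n_K$, since there are $O(\sqrt n)$ groups. This proves (C.1).

The finite fourth moments and Lemma A.1 give $\|\widehat\phi-\phi\|_n+\|\widehat\psi-\psi^K\|_n\to0$ in probability. Hence $\widehat\beta$ converges in probability to

$$\beta_K=\arg\min_\beta\big\{\|A_K(\psi^K-\beta'\phi)\|^2+|\beta|^2/K\big\}.$$

This vector is a nonrandom linear function of $\gamma_0,\dots,\gamma_{K-1}$.

Next we show that

$$\frac{\sqrt n}{n_K}\sum_i\widehat\phi_i=\mathbb G_n\phi+o_P(1). \tag{C.2}$$

Let $\widehat g_i$ be the estimate of $g_{j,r}(C_{i,j})$, and put $e_{i,j}=e_j(X_i)$. By construction, $\sum_i\widehat g_iC_{i,j}=0$. So the two types of coordinates of $\sum_i\widehat\phi_i$ equal $\sum_i\widehat g_ie_{i,j}$ and

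$$\sum_i\widehat g_i(e_{i,j}^2-\sigma_j^2C_{i,j})-2(\widehat f_j-f_j)\sum_i\widehat g_iC_{i,j}e_{i,j}+(\widehat f_j-f_j)^2\sum_i\widehat g_iC_{i,j}^2.$$

The last two terms are $o_P(\sqrt n)$. In the leading sums, $\widehat g_i$ differs from $g_{j,r}(C_{i,j})$ by an $o_P(1)$ constant, which multiplies a sum of order $O_P(\sqrt n)$. This proves (C.2).

Put $\zeta=\psi-\beta_K'\phi$ and $\zeta^K=\psi^K-\beta_K'\phi$. Then $\zeta$ is admissible, and

$$\sqrt n(\widetilde R_n-\theta_n)=\mathbb G_n\zeta+o_P(1).$$

The scheme is therefore root-$n$. By Lemma A.2(i), (A.10) applies under every local alternative.

The bootstrap sum in Step 5 has mean zero and variance $\|\widehat\zeta-\widehat A\widehat\zeta\|_n^2$. By (C.1), this variance converges to $\|\zeta^K-A_K\zeta^K\|^2$. Moreover $\max_i|\widehat\zeta_i|=o_P(\sqrt n)$, because $\zeta^K$ is square integrable and $\|\widehat\zeta-\zeta^K\|_n\to0$. By Lindeberg's theorem, $\mathcal L_n^*$ converges in probability to the corresponding centred normal law. Contiguity extends this to the alternatives.

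For normal laws, $d(\mathcal N(m,v_1^2),\mathcal N(0,v_2^2))^2=m^2+c_\alpha(v_1-v_2)^2$ with a constant $c_\alpha\le1$. Lemma A.3(ii) now gives

$$\mathfrak R_K=E\Big[\|A\zeta\|^2+c_\alpha\big(\|\zeta-A\zeta\|-\|\zeta^K-A_K\zeta^K\|\big)^2\Big]. \tag{C.3}$$

*The limit in $K$.* Fix $\mathcal Q$. By (A.2), the closed span of the $A\phi_k$ is the orthogonal complement of $\mathcal H$ in the range of $A$. Hence

$$\inf_\beta\Big\|A\Big(\psi-\sum_k\beta_k\phi_k\Big)\Big\|=\|\psi_{\mathcal H}\|,$$

where the infimum is over finitely supported sequences. Compare the minimizer $\beta_K$ with any fixed such sequence and use (A.1). This gives $\limsup_K\|A_K\zeta^K\|\le\|\psi_{\mathcal H}\|$.

In the other direction, $\|A\zeta^K\|\ge\|\psi_{\mathcal H}\|-\|\psi-\psi^K\|$. Since $\zeta^K$ is $\mathcal F_K$-measurable, $AA_K\zeta^K=A\zeta^K$, so

$$\|A_K\zeta^K-A\zeta^K\|^2=\|A_K\zeta^K\|^2-\|A\zeta^K\|^2.$$

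It follows that $\|A\zeta^K\|\to\|\psi_{\mathcal H}\|$ and $\|A_K\zeta^K-A\zeta^K\|\to0$. Also $\|\zeta-\zeta^K\|=\|\psi-\psi^K\|\to0$. Thus the integrand in (C.3) tends to $\|\psi_{\mathcal H}\|^2$.

Comparison with $\beta=0$ gives $\|A_K\zeta^K\|\le\|\psi\|$. The integrand is therefore at most $L\|\psi\|^2$, and dominated convergence gives $\mathfrak R_K\to E\|\psi_{\mathcal H}\|^2$.

*Condition (1.1).* From $E(Y\mid\mathcal F_{j+1})=\Pi_jC_j+\Pi_{j+1}e_j$, we get

$$E(Ye_j\mid C_j)=\Pi_{j+1}\sigma_j^2C_j,\qquad E\big(Y(e_j^2-\sigma_j^2C_j)\mid C_j\big)=\Pi_{j+1}E(e_j^3\mid C_j). \tag{C.4}$$

So $Y-EY\in\mathcal H$ if and only if (1.1) holds. In that case, (3.1) gives $\|\psi_{\mathcal H}\|\ge V/\tau$. ∎

### C.2. Proof of Theorem 5.2

The idea is that covariance with a very small innovation measures the derivative of $h$ with respect to $Y$. The hypothesis then forces this derivative to be constant. Since $h$ is only square integrable, we move the derivative onto a test function, as in the time reversal of diffusions (Haussmann and Pardoux, 1986).

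Write $Y_{j+1}=Y_j+\delta_jz_j$, where $\delta_j=\Pi_{j+1}\sigma_j$. Given $Y_j=x$, the variable $z_j$ has density $\rho_j(z\mid x)=r_j(z\mid x/\Pi_j)$, with mean zero and variance $x/\Pi_j$. For $x,x'$ in a fixed compact interval and large $j$, Assumption 2.3 gives

$$\Big|\log\frac{\rho_j(z\mid x)}{\rho_j(z\mid x')}\Big|\le L(1+z^2)|x-x'|\qquad(|z|\le\sigma_j^{-1/3}). \tag{C.5}$$

This range includes $|z|\le j$ for large $j$. For $j\ge1$, let $\pi_j$ be the density of $Y_j$ obtained by integrating the transition density.

*Step 1: the densities are locally bounded below.* By Fatou's lemma, $\pi_j$ is lower semicontinuous. It is positive to the right of $\Pi_j\epsilon^j\operatorname{ess\,inf}C_0$, and this point tends to zero.

Fix a compact interval $\mathbb I\subset(0,\infty)$. Let $\mathbb I_j$ be its closed neighbourhood of radius $\sum_{k\ge j}k\delta_k$, and put $m_j=\inf_{\mathbb I_j}\pi_j$. Then $m_j>0$ for large $j$. For $y\in\mathbb I_{j+1}$, (C.5) and Chebyshev's inequality give

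$$\pi_{j+1}(y)\ge\int_{|z|\le j}\pi_j(y-\delta_jz)\rho_j(z\mid y-\delta_jz)\,dz\ge m_je^{-Lj^3\delta_j}(1-Lj^{-2}).$$

The product of these factors over large $j$ is positive, so $\liminf_jm_j>0$. By weak convergence, the law of $Y$ dominates a positive multiple of Lebesgue measure on $\mathbb I$.

*Step 2: on $\{Y>0\}$, the law of $Y$ is absolutely continuous and $h$ is a function of $Y$.* Fix a compact interval $\mathbb I$, a large $J$ and $a>0$. Let $\Omega_0$ be the event that $\pi_J(Y_J)\le a$ and that $Y_j\in\mathbb I$ and $|z_j|\le j$ for all $j\ge J$.

Restricted to $\Omega_0$, the vector $(Y_k,z_J,\dots,z_{k-1})$ has a density. Where the constraints hold, this density is at most

$$a\prod_{j=J}^{k-1}\rho_j\Big(z_j\,\Big|\,y-\sum_{l=j}^{k-1}\delta_lz_l\Big)\le La\prod_{j=J}^{k-1}\rho_j(z_j\mid y),$$

and it is zero elsewhere. The constant does not depend on $k$, by (C.5) and $\sum_j(1+j^2)\sum_{l\ge j}l\delta_l<\infty$.

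Integrate out all but a fixed number of the $z_j$, test against nonnegative continuous functions with compact support, and let $k\to\infty$. This shows that the law of $(Y,z_J,z_{J+1},\dots)$ on $\Omega_0$ is dominated by a multiple of

$$dy\,\nu_y(dz),\qquad \nu_y=\bigotimes_{j\ge J}\rho_j(\cdot\mid y).$$

Since $Y_j=Y-\sum_{l\ge j}\delta_lz_l$, an event in $\mathcal T$ is an event for $(Y,z_J,z_{J+1},\dots)$ that is unchanged when finitely many $z_j$ change. By Kolmogorov's zero-one law, its $\nu_y$-probability is zero or one, and this probability does not depend on $J$. On $\Omega_0$, its indicator almost surely equals this probability at $y=Y$.

By the Borel–Cantelli lemma, $|z_j|\le j$ eventually. Countably many events $\Omega_0$ therefore cover $\{Y>0\}$ up to a null set. This proves both claims. Write $h=\eta(Y)$ on $\{Y>0\}$. By Step 1, $\eta$ is locally Lebesgue integrable.

*Step 3: $\eta$ is affine.* Take $\chi\in C_c^\infty(0,\infty)$ and put $g(x)=\chi'(x)/x$. For large $j$, define

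$$\xi_j=\frac{g(Y_j)z_j}{\delta_j\pi_j(Y_j)}.$$

By hypothesis, $E(hz_j\mid Y_j)$ is a multiple of $Y_j$. So $E(h\xi_j)$ is a multiple of $\int xg(x)\,dx=0$. For $\varphi\in C_c^\infty(\mathbb R)$, Taylor's formula gives

$$E[\varphi(Y_{j+1})\xi_j]=\iint g(x)\frac{z\,\varphi(x+\delta_jz)}{\delta_j}\rho_j(z\mid x)\,dz\,dx\longrightarrow\int xg\varphi'=-\int\chi''\varphi.$$

Split $\xi_j=\xi_j'+\xi_j''$, where $\xi_j'=\xi_j1\{|z_j|\le\sigma_j^{-1/3}\}$. On the complementary event, $z_j^2\le\sigma_j^2z_j^8$. By Step 1 and Assumption 2.3, $\xi_j''$ is bounded in $L^2$. It is supported on events of vanishing probability. Hence $E(h\xi_j'')\to0$ and $E[\varphi(Y_{j+1})\xi_j'']\to0$.

Put $\bar\xi_j=E(\xi_j'\mid Y_{j+1})$. Then $\bar\xi_j=W_j(Y_{j+1})/\pi_{j+1}(Y_{j+1})$, where

$$W_j(y)=\frac1{\delta_j}\int_{|z|\le\sigma_j^{-1/3}}z\,g(y-\delta_jz)\rho_j(z\mid y-\delta_jz)\,dz.$$

For large $j$, $W_j$ vanishes outside a fixed compact interval $\mathbb I\subset(0,\infty)$ containing $\operatorname{supp}\chi$. On the range of integration, $\delta_j|z|(1+z^2)$ is bounded. For $y\in\mathbb I$, (C.5) thus gives

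$$\big|g(y-\delta_jz)\rho_j(z\mid y-\delta_jz)-g(y)\rho_j(z\mid y)\big|\le L\delta_j|z|(1+z^2)\rho_j(z\mid y).$$

Since $\rho_j(\cdot\mid y)$ has mean zero, we also have

$$\Big|\int_{|z|\le\sigma_j^{-1/3}}z\rho_j(z\mid y)\,dz\Big|\le\sigma_j\int z^4\rho_j(z\mid y)\,dz.$$

It follows that $|W_j|\le L$. By Step 1, $|\bar\xi_j|\le L\,1\{Y_{j+1}\in\mathbb I\}$.

The Markov property gives $E(h\xi_j')=E(h\bar\xi_j)$. Combining the limits above with the reverse Fatou lemma, we obtain

$$\Big|\int\chi''\varphi\Big|=\lim_j\big|E[(\varphi(Y_{j+1})-h)\bar\xi_j]\big|\le L\,E\big[|\varphi(Y)-\eta(Y)|\,1\{Y\in\mathbb I\}\big],$$

where $L$ does not depend on $\varphi$. Choose smooth $\varphi$ that make the right side tend to zero. By Step 1, they also converge to $\eta$ in $L^1(\mathbb I,dy)$. Hence $\int\chi''\eta=0$.

Since $\chi$ was arbitrary, $\eta(y)=a+by$ for Lebesgue almost every $y>0$. By Step 2, $h=a+bY$ almost surely on $\{Y>0\}$.

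*Step 4: the event $\{Y=0\}$.* Put $h_0=h-a-bY$, so that $h_0Y=0$. By the hypothesis, (C.4) and the Markov property, $E(h_0e_k\mid\mathcal F_k)=a_k'C_k$ for constants $a_k'$. Therefore

$$-Y_jE(h_0\mid\mathcal F_j)=E\big(h_0(Y-Y_j)\mid\mathcal F_j\big)=\sum_{k\ge j}\Pi_{k+1}a_k'E(C_k\mid\mathcal F_j),$$

with convergence in $L^1$. The right side is a constant multiple of $Y_j$, and $Y_j>0$. So $E(h_0\mid\mathcal F_j)$ is constant for every $j$, and $h_0$ is constant. It vanishes on $\{Y>0\}$, hence almost surely. Finally, $Eh=0$ gives $h=b(Y-EY)$. ∎

### C.3. Proofs of Theorem 5.3, Corollary 5.4 and Remark 5.5(i)

By Theorem 5.2 and (C.4), $\mathcal H$ is spanned by $Y-EY$ if (1.1) holds, and $\mathcal H=\{0\}$ otherwise. In the first case, (3.1) gives $\|\psi_{\mathcal H}\|=V/\tau$. Theorem 5.3 now follows from Theorem 5.1.

For the corollary, define for the scheme with parameter $K$

$$q_{n,K}(\omega)=E_{P_\omega}[\Delta_n(P_\omega)^2\wedge1]+P_\omega\big(|\widetilde R_n-\theta_n|>n^{-1/2}\log n\big).$$

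By Theorems 5.1 and 5.3, $q_K=\limsup_nq_{n,K}$ tends to zero at every $\omega$. Choose increasing integers $N_K\ge2K$ such that

$$\nu\Big\{\sup_{n\ge N_K}q_{n,K}>q_K+1/K\Big\}\le2^{-K}.$$

Put $K_n=K$ for $N_K\le n<N_{K+1}$. The Borel–Cantelli lemma gives $q_{n,K_n}\to0$ for $\nu$-almost every $\omega$.

For the remark, suppose (1.1) holds. Apply the proof of Lemma A.2(ii) to $h=Y-EY$. It shows that $D_j=\Pi_{j+1}e_j$ lies in $\overline{\mathcal S}$. Conversely, suppose every $e_j$ lies in the closed span of the scores. By Lemma A.2(i), $e_j$ is orthogonal to $g_{j,r}(C_j)(e_j^2-\sigma_j^2C_j)$ for all $r$. The identity preceding (A.2) then gives (1.1). ∎

## Appendix D. Proofs of Section 6

### D.1. Proof of Proposition 6.1

Drop the column index, write $C'$ for the next claim, and put $w=\sigma^2/(f^2c)$. Given $C=c$, the variable $C'/(fc)$ is either gamma with shape and rate $a=1/w$, or distributed as $\exp(\sqrt vN-v/2)$ with $v=\log(1+w)$. Its third central moment is $2w^2$ in the first case and $w^2(w+3)$ in the second. This gives the stated formulas.

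*Fourth moments.* For gamma transitions, $E(C'^m\mid c)$ is a polynomial of degree $m$ in $c$. For log-normal transitions and any integer $m$, it equals $(fc)^m(1+w)^{m(m-1)/2}$. This is a finite combination of integer powers of $c$ not exceeding $m$. By induction, $EC_J^4$ is a finite combination of the moments $EC_0^m$, $m\le4$, with coefficients continuous in the parameters. These moments are finite because $C_0\ge1$.

*Differentiability.* Both families have smooth positive densities, so we take $\epsilon=0$. Their conditional Fisher information is continuous in the parameters and locally bounded by $L(1+c)$. For the gamma family, use $\Psi'(a)\le a^{-1}+a^{-2}$, where $\Psi$ is the digamma function. For the log-normal family, use $|\partial v|\le L\min(v,1)$ for the parameter derivatives, and $1/v\le1+1/w$.

The information integrated over $C_j$ is therefore finite and continuous. Together with continuous differentiability of the root densities, this implies differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6).

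*Assumption 2.3.* Let $c$ range over a compact interval and let $\sigma\to0$. In the gamma case, the cumulants of $z=e/\sigma$ are $(m-1)!\,c(\sigma/f)^{m-2}$ for $m\ge2$. In the log-normal case, $z$ has the law of $(fc/\sigma)(e^{\sqrt vN-v/2}-1)$ with $v\le w$. So the eighth moments are bounded in both cases.

Put $x=\sigma z/(fc)$. Then $c\,\partial_cx=-x$, and $x\to0$ uniformly for $|z|\le\sigma^{-1/3}$. Up to terms free of $c$, the gamma log-density is

$$\log r=-\log c+a\log a-a-\log\Gamma(a)-\log(1+x)-\frac{z^2}c\cdot\frac{x-\log(1+x)}{x^2}.$$

The last fraction is smooth near zero, $c\,\partial_ca=a$, and $0<\log a-\Psi(a)<1/a$. Hence $|\partial_c\log r|\le L(1+z^2)$.

Up to terms free of $c$, the log-normal log-density is

$$\log r=-\log c-\tfrac12\log v-\log(1+x)-\frac{(\log(1+x)+v/2)^2}{2v}.$$

Here $|c\,\partial_cv|\le v$. Hence $|\partial_c\log r|\le L(1+x^2/v)\le L(1+z^2)$. ∎

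### D.2. Proof of Theorem 6.2

(i) Iterating the branching property and passing to the limit gives

$$E(e^{-\lambda Y}\mid C_j=c)=e^{-c\ell_j(\lambda)},\qquad \ell_j=\kappa_j\circ\ell_{j+1}.$$

These conditional laws are nonnegative and infinitely divisible. For such a variable $Z$ with finite variance, the Lévy–Khintchine formula gives

$$0\le\log Ee^{-u(Z-EZ)}\le u^2\operatorname{Var}(Z)/2\qquad(u\ge0). \tag{D.1}$$

Therefore $0\le\lambda\Pi_j-\ell_j(\lambda)\le L\lambda^2$, uniformly in $j$.

Under $P^\lambda$, the row is Markov. Its initial law is tilted by $e^{-\ell_0(\lambda)c}$ and its $j$th transition by $e^{-\ell_{j+1}(\lambda)y}$. The new exponent is $\kappa_j(\cdot+\ell_{j+1}(\lambda))-\kappa_j(\ell_{j+1}(\lambda))$, so the model is again branching. A gamma transition only changes its rate.

The new parameters are $f_j^\lambda=\kappa_j'(\ell_{j+1}(\lambda))$ and $-\kappa_j''(\ell_{j+1}(\lambda))\le\sigma_j^2$. They satisfy

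$$0\le f_j-f_j^\lambda\le\lambda\sigma_j^2\Pi_{j+1},\qquad \lim_{\lambda\downarrow0}\frac{f_j-f_j^\lambda}\lambda=\sigma_j^2\Pi_{j+1}. \tag{D.2}$$

Since $dP^\lambda/dP$ is positive and bounded, Assumption 2.1 follows. The likelihood ratio of $\mathcal D_n$ is proportional to $\exp(-\sum_i\ell_i(\lambda)C_{i,i})$. It depends only on the diagonal, which proves (i).

We have $(P^\lambda)^t=P^{\lambda+t}$. To compare $P^\lambda$ with $P^{\lambda+n^{-1/2}}$, we may thus take $\lambda=0$. The log-likelihood ratio of the rows $0,\dots,n$ is $-\mathbb G_n(Y-EY)-\tau^2/2+o(1)$. So the two sequences of models are mutually contiguous.

*The estimation error.* By (i), $\mathcal L_n(P^{n^{-1/2}})$ is an exact translate of $\mathcal L_n(P)$, for every predictor. By (A.3), (A.4) and (D.2), the shift converges almost surely to $-\sum_j\gamma_j\sigma_j^2\Pi_{j+1}=-V$. Hence

$$\Delta_n(P)+\Delta_n(P^{n^{-1/2}})\ge V+o_P(1). \tag{D.3}$$

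*The coverage.* Put $D_n=R_n-\theta_n$, and let $F_n$ be its distribution function given $\mathcal Q$ under $P$. The representation

$$D_n=\Pi_n^{-1}\sum_{j<n}\Pi_{j+1}\sum_{i\le j}e_j(X_i)$$

shows that $D_n$ converges in conditional $L^2$ to a centred variable with variance $V>0$. So $\Phi_n(v)=\int_v^1F_n^{-1}$ converges uniformly on $[0,1]$ to the continuous function $\int_v^1H_0^{-1}$. This limit is positive on $(0,1)$.

Put $\ell=\ell_n(n^{-1/2})$, so that $\sqrt n\,\ell\to1$. Given $\mathcal Q$, the statistic $U_n$ is independent of $D_n$ and has the same law under both models. Under the alternative, the law of $D_n$ is tilted by $e^{-\ell D_n}$. Therefore

$$\Gamma_n(n^{-1/2})=\frac{E\big[1\{D_n\le U_n-\theta_n\}e^{-\ell D_n}\mid\mathcal Q\big]}{E[e^{-\ell D_n}\mid\mathcal Q]}.$$

The remainder $e^{-\ell D_n}-1+\ell D_n$ is nonnegative. By (D.1), its conditional mean is $O_P(1/n)$. Also $-E[D_n1\{D_n\le u\}\mid\mathcal Q]=\Phi_n(F_n(u))$. It follows that

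$$\Gamma_n(n^{-1/2})-\Gamma_n(0)=\ell\,E\big[\Phi_n(F_n(U_n-\theta_n))\mid\mathcal Q\big]+O_P(1/n).$$

Consistency means that $F_n(U_n-\theta_n)\to p$ in probability. This proves the limit in (iii).

*The null sets.* We use the translation argument of Bahadur (1964). For (ii), let $q_n(\lambda)$ be the $P^\lambda$-expectation of $\Delta_n(P^\lambda)\wedge1$. For (iii), let it be the $P^\lambda$-expectation of $(\sqrt n|\Gamma_n(\lambda)-p|)\wedge1$.

Suppose that $q_n\to0$ on a bounded set $B$ of positive measure. In case (iii), suppose also that $U_n$ is consistent on $B$. Continuity of translation in $L^1$ gives

$$\int_Bq_n(\lambda+n^{-1/2})\,d\lambda\le\int_Bq_n(\lambda)\,d\lambda+\big|(B+n^{-1/2})\setminus B\big|\longrightarrow0.$$

So for some $\lambda\in B$, both $q_n(\lambda)$ and $q_n(\lambda+n^{-1/2})$ tend to zero along a subsequence. By contiguity, both errors then tend to zero in $P^\lambda$-probability along that subsequence. This contradicts (D.3) in case (ii), and the positive limit just proved in case (iii). ∎
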